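\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sparse coding at the global minima of an autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $y=A^*x^*$, where $A^*\in\R^{n\times h}$ is an incoherent dictionary and $x^*$ is a random nonnegative $k$-sparse code. We study the unregularized squared loss of a tied-weight ReLU autoencoder with $h$ hidden units and a small fixed bias. Rangamani et al.\ showed that its gradient is asymptotically small near $A^*$, and asked whether the dictionary is a global minimum.

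We prove that, over all weight matrices with bounded rows, \emph{every global minimizer} is row by row close to a permutation of the dictionary, up to an explicit scale. These minimizers are interior, and for continuous amplitudes they are exact critical points. For random dictionaries this holds up to $k=\sqrt n/\mathrm{polylog}(h)$, whereas the earlier theorem needs $k=o(n^{1/4})$. Up to $k\log(h/k)\le cn$, which is optimal apart from the constant, we show that every near-minimizer computes the sparse code and determines the dictionary. We also find the exact range of sparsity in which the earlier gradient bound holds.
\end{abstract}

\section{Introduction}

Dictionary learning asks for a matrix $A^*$ given samples $y=A^*x^*$ with $x^*$ sparse \cite{OF}. Provable methods for it usually build sparsity in, through a sparse decoder \cite{AGMM} or an $\ell_1$ penalty \cite{GJB}. An autoencoder trained only to reconstruct its input has neither. It is therefore not clear that its best weights should have anything to do with $A^*$.

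Rangamani et al.\ \cite{source} began the rigorous study of this question. Take sparsity $k=h^p$ and coherence $h^{-\xi}$, with $p<\min\{1/2,\xi/2\}$. Their main theorem says that each row of the expected gradient is $o(h^{p-1})$ on a shrinking neighborhood of $A^*$. It does not produce a critical point, and it gives no information outside that neighborhood. They left open whether the loss has a global minimum at the dictionary.

Nguyen, Wong and Hegde \cite{NWH} then proved local convergence, to a neighborhood of $A^*$, for a gradient method with normalized rows. For ReLU units they need a warm start, a decaying bias, and a small product of sparsity and coherence. Chen et al.\ \cite{Chen} prove feature recovery for a modified training rule that adapts the biases. The closest global statements that we know are those of Cui et al.\ \cite{Cui}, for the same architecture without bias. They need nonpositive inner products between atoms, and obtain uniqueness in the limit where codes are $1$-sparse. Tang et al.\ \cite{Tang} study an approximation of the loss that is valid for very sparse codes. Dorrell \cite{Dorrell} and Peng, Kleinberg and Garg \cite{PKG} describe optima of objectives in which sparsity is penalized or imposed.

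{\bf We show that the squared loss of \cite{source}, with nothing added to it, singles out the dictionary globally among all weights with bounded rows, and that it does so for many simultaneously active atoms.} The reason is the bias $\eps$. If $r$ is the hidden layer and $\hat y$ the output, tied weights give $\ip{\hat y}{y}=\|r\|^2+\eps\|r\|_1$. The bias thus behaves like an $\ell_1$ penalty. We show that it makes the loss at least a specific multiple of $k\eps^2$, and that reaching this value requires one unit per atom.

That a bias both sparsifies and shrinks is an old observation \cite{KMK}. Certifying optimality by testing one neuron at a time against a residual goes back to convex neural networks \cite{Bengio}. A fixed test does not suffice here, and ours is adapted to the competing weights. Controlling the interference between atoms by concentration is standard, as in \cite{AGMM}.

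\section{The network and the assumptions on the data}\label{sec:model}

For $W\in\R^{h\times n}$ with rows $W_i$ and a fixed bias $\eps>0$, let
\[
r_i=(\ip{W_i}{y}-\eps)_+,\qquad \hat y=W^\top r,\qquad L(W)=\tfrac12\E\|\hat y-y\|^2 .
\]
Fix any constant $R\ge2$ and let $\mathcal W=\{W:\|W_i\|\le R\text{ for all }i\}$. Reordering the rows does not change $L$.

\paragraph{The dictionary and the code.}
We write $A$ for $A^*$. Its columns $A_j$, the atoms, are unit vectors with $|\ip{A_i}{A_j}|\le\mu$ for $i\ne j$. Our $\mu$ is the $h^{-\xi}$ of \cite{source}. The support $S$ is a uniform $k$-subset of $[h]$, where $1\le k\le h/3$. We set $x_j^*=x_j\mathbf 1_{j\in S}$, where the amplitudes $x_j$ are i.i.d.\ with a fixed law $\mathcal P$ and independent of $S$.

The law $\mathcal P$ is not a point mass, and the smallest interval $[a,b]$ containing its support has $a>0$. We write $x$ for a sample from $\mathcal P$, and $m_1,m_2$ for its first two moments. Put
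\[
q=k/h,\qquad \ell=\log(h/k),\qquad \sigma^2=q\|A\|^2 ,
\]
where $\|A\|$ is the spectral norm. Then $q\le\sigma^2\le q+k\mu$ and $\|\E y\|\le m_1\sqrt k\,\sigma$. If the atoms are independent and uniform on the sphere and $h\ge n$, then with high probability $\sigma^2=O(k/n)$ and $\mu=O(\sqrt{\log h/n})$.

When $\E y$ is large we need one more property of $\mathcal P$. For $s<b$ put
\[
M(s)=\frac{\E[x(x-s)_+]}{\E(x-s)_+},\qquad H(s)=M(s)-M(0)-\chi s,\qquad \chi=\frac{m_2}{m_1^2}-1 .
\]
Call $\mathcal P$ \emph{regular} if $\inf_{a\le s<b}H(s)>0$. Every uniform law is regular, and so is every law with $b\le2a$ (Appendix~\ref{app:atom}).

\paragraph{Conventions.}
The constants $C$ and $\eps_0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on $\mathcal P$ and $R$. We always assume $\eps\le\eps_0$ with $\eps_0$ small enough.

\paragraph{The scale.}
A unit with weight $\lambda A_j$ that sees only $xA_j$ leaves the residual $u(x)A_j$, where
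\[
u(x)=\lambda(\lambda x-\eps)-x .
\]
Let $\lambda$ be the critical point of $\E u^2$ near $1$, that is, the solution near $1$ of $\E[(2\lambda x-\eps)u(x)]=0$. With $\kappa=1-m_1^2/m_2>0$, the implicit function theorem gives
\[
\lambda=1+\frac{m_1\eps}{2m_2}+O(\eps^2),\qquad \E u=-\kappa\eps+O(\eps^2),\qquad L_0:=\tfrac12\E u^2=\tfrac12\kappa\eps^2+O(\eps^3).
\]
The \emph{ideal code} is $r_j^\circ=(\lambda x_j-\eps)\mathbf 1_{j\in S}$. It determines $x^*$.

\section{Main Results}

\subsection{Low loss forces the hidden layer to compute the sparse code}

\begin{theorem}\label{thm:code}
Suppose that
\begin{equation}\tag{H}\label{H}
\sigma^2\ell+\mu\ell^2\le\eps^{24},\qquad\text{and either $\mathcal P$ is regular or }\|\E y\|\le\eps^3 .
\end{equation}
Put $\rho=\eps^{-18}(\sigma^2+q\ell^4)$.
\begin{enumerate}
\item[(a)] Let $W^\circ$ be $\lambda A^\top$ with the rows for which $|\ip{A_j}{\E y}|>\eps^3$ set to zero. There are at most $\sigma^2h$ such rows, and $L(W^\circ)\le kL_0+Ck\sigma^2$.
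\item[(b)] The rows of any $W\in\mathcal W$ can be ordered so that
\[
\mathcal E:=\E\Big[\|r-r^\circ\|^2+\|r_{S^c}\|_1+\|\hat y-\lambda Ar^\circ\|^2\Big]\le\eps^{-4}\big(L(W)-kL_0+k\rho\big).
\]
\item[(c)] In this order,
\[
\frac1h\sum_j\bigg\|\frac{\mathrm{Cov}(r_j,y)}{q\,\E[x(\lambda x-\eps)]}-A_j\bigg\|\lesssim\sqrt{\mathcal E/k}+\mathcal E/k+\sigma .
\]
\end{enumerate}
\end{theorem}

So $|\min_{\mathcal W}L-kL_0|\le k\rho$, and every minimizer has $\mathcal E/k\le2\eps^{-4}\rho$. Under \eqref{H} we have $q\ell^4\lesssim q^{23/24}\le\eps^{23}$, so $\rho\lesssim\eps^5$ and this relative error is $O(\eps)$.

Take a random dictionary with $\log^5h=o(n)$, a regular $\mathcal P$ and a fixed $\eps$. Then \eqref{H} holds for $k\log(h/k)\le cn$ with $c=c(\eps)>0$, and the relative error tends to zero when $k\log(h/k)=o(n)$. This range cannot be enlarged by more than a constant factor.

\begin{proposition}\label{prop:converse}
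There is a constant $c_1>0$ such that, for any dictionary, if some $W\in\mathcal W$ has $\E\|r-r^\circ\|^2\le c_1k$, then $k\log(h/k)\lesssim n$.
\end{proposition}

\subsection{Global minimality and exact criticality around $A^*$}

\begin{theorem}[The Main Theorem]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\beta=k\sigma^2$ and suppose $\beta+\mu\le(\eps/\log h)^{C_0}$. Then every global minimizer $W$ of $L$ on $\mathcal W$ satisfies, after reordering its rows,
\[
\max_j\|W_j-\lambda A_j\|\le\beta^{1/10},\qquad \PP\big(\mathrm{supp}(r)\ne S\big)\le h^{-49}.
\]
Such minimizers exist, and they are local minimizers of $L$ on all of $\R^{h\times n}$. If $\mathcal P$ has no point masses, they satisfy $\nabla L(W)=0$.
\end{theorem}

No regularity of $\mathcal P$ is needed here. Since $\beta\le h^{2p-1}+h^{2p-\xi}$, the theorem covers the whole range $p<\min\{1/2,\xi/2\}$ of \cite{source}, with a bias that is constant or decays as a small power of $h$.

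When $h\ge2n$, the Welch bound $\mu\gtrsim n^{-1/2}$ confines that range to $k=o(n^{1/4})$. For random dictionaries $\beta=O(k^2/n)$, so Theorem~\ref{thm:main} reaches $k=\sqrt n/\mathrm{polylog}(h)$. The factor $\lambda$ cannot be dropped, because $\lambda-1$ is much larger than $\beta^{1/10}$. Normalizing the rows removes it.

\subsection{The exact range of asymptotic criticality}

The bias chosen in \cite{source} may be smaller than the theorems above allow, and the supports there may be more general. Our last result is in that setting, with $a,b,m_1$ fixed. Its constants depend only on these three numbers.

\begin{theorem}\label{thm:grad}
Let $x^*$ have any law with $|S|\le k$ and nonzero entries in $[a,b]$, such that $\PP(i\in S)$ and $\PP(i,j\in S)$ do not depend on $i\neq j$. Assume $\PP(\|x^*\|_1\ge\frac32m_1k)\le h^{-6}$. Let $\|W_j-A_j\|\le\delta$ for all $j$, and let $\eps=2m_1k(\delta+\mu)\in(0,\eps_0]$. Then, for every $i$,
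\[
\Big\|\E\,\frac{\partial}{\partial W_i}\tfrac12\|\hat y-y\|^2\Big\|\lesssim q\eps(1+\sqrt k\,\sigma)+h^{-3}.
\]
For $k=h^p$, $\delta\le\mu=h^{-\xi}$ and $\xi\le1$, this is $o(h^{p-1})$ whenever $p<3\xi/4$. If $3\xi/4\le p<\xi<1/2$, there are overcomplete dictionaries for which the left side is $\Omega(h^{p-1})$ at $W=A^\top$.
\end{theorem}

For independent amplitudes, Hoeffding's inequality bounds the probability in the hypothesis by $\exp(-km_1^2/(2(b-a)^2))$. This is the quantity that \cite{source} assumes to be superpolynomially small. On their neighborhood, $\delta=O(h^{-p-\nu^2})$ with $p<\nu^2<\xi-p$, we obtain $O(h^{p-1-\nu^2})$.

\paragraph{Roadmap.}
Section~\ref{sec:code} proves the global inequality, Theorem~\ref{thm:code}(b). Section~\ref{sec:main} deduces the Main Theorem by exchanging misplaced rows for correct ones. Each of these arguments rests on two lemmas proved in the Appendix, where we also prove Theorem~\ref{thm:code}(a),(c) and Proposition~\ref{prop:converse}. Section~\ref{sec:grad} proves Theorem~\ref{thm:grad}.

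\section{A test vector bounds the loss from below (Proof of Theorem~\ref{thm:code}(b))}\label{sec:code}

Assume \eqref{H}, and put
\[
\eta=\eps^3,\qquad q'=\frac{k-1}h,\qquad \bar y=q'm_1\sum_jA_j,\qquad \gamma=\frac{-\lambda\E u}{\lambda m_1-\eps}=\frac{\kappa\eps}{m_1}+O(\eps^2).
\]
For the residual $F=\hat y-y$ and any random vector $v$,
\begin{equation}\label{eq:dual}
L(W)=\tfrac12\E\|F-v\|^2+\sum_i\E\big[r_i\ip{W_i}{v}\big]-\E\ip yv-\tfrac12\E\|v\|^2 .
\end{equation}
The sum can be estimated one neuron at a time.

We use two second moment formulas, both obtained by separating diagonal and off-diagonal terms. For vector valued functions $\alpha_j$ and any set $T$ with $|T|\le k$,
\begin{equation}\label{eq:M1}
\E\Big[\Big\|\sum_{j\in S\setminus T}\alpha_j(x_j)\Big\|^2\,\Big|\,T\subset S\Big]\le q\sum_{j\notin T}\E\|\alpha_j\|^2+q^2\Big\|\sum_{j\notin T}\E\alpha_j\Big\|^2 .
\end{equation}
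Next let $Y=Y_0+\sum_{j\in S}\alpha_j(x_j)$, where $\|\alpha_j\|\lesssim1$, $\|\sum_j\E\alpha_j\|\lesssim\sqrt h\|A\|$, and $Y_0$ is deterministic with $\|Y_0\|\lesssim\sqrt k\sigma$. If $Y'$ has the same form, then
\begin{equation}\label{eq:M2}
\E\ip Y{Y'}=q\sum_j\E\ip{\alpha_j}{\alpha'_j}+O(k\sigma^2).
\end{equation}

The first lemma concerns a single atom. In it, $c$ stands for the inner product of a row with the atom, and $\theta$ for the effective threshold of that row. Define
\[
\Psi_e(c,\theta)=\E\Big[(cx-\theta)_+\big(c(u(x)+e)+\gamma(\eps-\theta)\big)\Big].
\]
Call $(c,\theta)$ \emph{strong} if $0.9\le c\le R$ and $-2\eta\le\theta\le\eps^{1/3}$. Call a finite list $\mathcal L$ of strong pairs \emph{clean} if it consists of one pair $(c,\theta)$ with $c\le1.1$. Set
\[
e(\mathcal L)=\begin{cases}-0.55\gamma\eps&\text{if $\mathcal L$ is empty},\\ \gamma\eps(c-\lambda)&\text{if $\mathcal L$ is clean},\\ \eps^{3/2}&\text{otherwise.}\end{cases}
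\]

\begin{lemma}\label{lem:atom}
(i) With $e=e(\mathcal L)$, let
\[
\Gamma(\mathcal L)=\sum_{(c,\theta)\in\mathcal L}\Psi_e(c,\theta)-\E[(x+u)(u+e)]-\tfrac12e^2 .
\]
Then $\Gamma(\mathcal L)\gtrsim\eps^2\big((c-\lambda)^2+(\theta-\eps)^2\big)$ if $\mathcal L$ is clean, and $\Gamma(\mathcal L)\gtrsim\eps^2(1+|\mathcal L|)$ otherwise. Also $\Psi_{\eps^{3/2}}(c,\theta)\gtrsim\eps^{3/2}$ for every strong pair.

(ii) Let $-0.55\gamma\eps\le e\le\eps^{3/2}$, $|c|\le R$ and $\theta\ge-3\eta$. Suppose that $c<0.9$ or $\theta>\eps^{1/3}/2$. Suppose also that $\mathcal P$ is regular or $|\theta-\eps|\le\eps^2$. Then $\Psi_e(c,\theta)\gtrsim\eps^2\,\E(cx-\theta)_+$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:atom}.\end{proof}

Now fix $W\in\mathcal W$, and put $c_{ij}=\ip{W_i}{A_j}$ and $\theta_i=\eps-\ip{W_i}{\bar y}$. Say that $(i,j)$ is strong if $(c_{ij},\theta_i)$ is. Let $\mathcal L_j$ be the list of these pairs for the atom $j$, and let $e_j=e(\mathcal L_j)$.

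If $\mathcal L_j$ is clean, let $i(j)$ be its row. Such an atom is \emph{shared} if another atom with a clean list has the same row, and \emph{matched} otherwise. Let $j\mapsto j'$ permute cyclically each class of shared atoms with a common row, and fix all other atoms. Our test vector is
\[
v=\sum_{j\in S}v_j(x_j)-q'\sum_j\E v_j(x)+\gamma\bar y,\qquad v_j(x)=(u(x)+e_j)A_j+\eta A_{j'}\mathbf 1_{j\text{ shared}} .
\]

\begin{lemma}\label{lem:neuron}
Let $T_i=\{j:(i,j)\text{ is strong}\}$ and $\Sigma_i=\E[r_i+r_i^2;\,S\cap T_i=\emptyset]$. For $j\in T_i$ let
\[
\Psi_{ij}=\E\big[(c_{ij}x-\theta_i)\big(\ip{W_i}{v_j(x)}+\gamma(\eps-\theta_i)\big)\big].
\]
Then
\[
\E\big[r_i\ip{W_i}v\big]\ge q\sum_{j\in T_i}\Psi_{ij}+C^{-1}\eps^2\Sigma_i-C\eps q\rho .
\]
Moreover, for $j\in T_i$,
\begin{equation}\label{eq:onS}
\E\big[(r_i-r_j^\circ)^2;\,j\in S\big]\lesssim q\big((c_{ij}-\lambda)^2+(\theta_i-\eps)^2+\eps\rho\big).
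\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:neuron}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}(b)]
The map $j\mapsto i(j)$ is injective on matched atoms. Order the rows so that $i(j)=j$ for these atoms. Put $\omega_j=(c_{jj}-\lambda)^2+(\theta_j-\eps)^2$ for matched $j$, and $\omega_j=1+|\mathcal L_j|$ for all other $j$.

Insert Lemma~\ref{lem:neuron} and \eqref{eq:M2} into \eqref{eq:dual}, and collect the terms of each atom. Atom $j$ contributes $q$ times
\[
\sum_{i:\,j\in T_i}\Psi_{ij}-\E\big[x\ip{A_j}{v_j}+\tfrac12\|v_j\|^2\big].
\]
If $j$ is not shared, this equals $L_0+\Gamma(\mathcal L_j)$. If $j$ is shared and $i=i(j)$, there is the additional term
\[
\eta c_{ij'}(c_{ij}m_1-\theta_i)-O(\eta\mu+\eta^2)\gtrsim\eta ,
\]
because $c_{ij},c_{ij'}\ge0.9$. Lemma~\ref{lem:atom}(i) therefore gives
\begin{equation}\label{eq:gap}
L(W)-kL_0+C\eps k\rho\ \gtrsim\ \E\|F-v\|^2+\eps^2\sum_i\Sigma_i+\eps^3q\sum_j\omega_j .
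\end{equation}

It remains to bound $\mathcal E$ by these quantities. By \eqref{eq:onS}, $\E[r_i+r_i^2;j\in S]\lesssim q$ for each strong $(i,j)$. Hence $\E[(r_i-r_i^\circ)^2+r_i\mathbf 1_{i\notin S}]$ is at most a constant times
\[
q(\omega_i+\eps\rho)+\Sigma_i+q\,|T_i\setminus\{i\}|\quad\text{if $i$ is matched},\qquad q+\Sigma_i+q|T_i|\quad\text{otherwise}.
\]
Every strong pair counted here belongs to an unmatched atom, so there are at most $\sum_j\omega_j$ of them in total.

Finally, $\hat y-\lambda Ar^\circ=F-U$ with $U=\sum_{j\in S}u(x_j)A_j$, and \eqref{eq:M2} gives $\E\|v-U\|^2\lesssim q\sum_j\omega_j+k\sigma^2$. Altogether,
\[
\mathcal E\lesssim\E\|F-v\|^2+\sum_i\Sigma_i+q\sum_j\omega_j+\eps k\rho .
\]
With \eqref{eq:gap} and small $\eps$, this proves (b).
\end{proof}

\section{A global minimizer misses no atom (Proof of Theorem~\ref{thm:main})}\label{sec:main}

Theorem~\ref{thm:code} is an average over atoms, so it allows a few of them to be missed. We show that repairing these would lower the loss.

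Here and in Appendix~\ref{app:repair}, $K$ denotes a quantity of size at most $(\log h/\eps)^{C'}$, where $C'$ is an absolute constant that does not depend on $C_0$. We choose $C_0$ last, so that each of the finitely many expressions $K\beta^t$ with $t>0$ below is small. The hypothesis implies \eqref{H}, since $\|\E y\|\le m_1\sqrt\beta$. It also gives $q\le h^{-1/2}$, since $k^2/h\le\beta\le1$, and $k\rho\le K\beta$. Put $\delta=\beta^{1/10}$ and let $W$ minimize $L$ on $\mathcal W$.

\begin{lemma}\label{lem:repair}
There are an ordering of the rows and a set $B\subset[h]$ such that $\|W_j-\lambda A_j\|\le\delta$ for $j\notin B$, and $\|W_i-\lambda A_j\|>\delta$ for all $i,j\in B$. With $\Delta_j=(W_j-\lambda A_j)\mathbf 1_{j\notin B}$,
\[
q|B|+\Big(q\sum_j\|\Delta_j\|^2\Big)^{1/2}+q\Big\|\sum_j\Delta_j\Big\|\le K\beta^{1/4}.
\]
\end{lemma}

Let $W'\in\mathcal W$ have rows $\lambda A_j+\Delta_j$. Write $r'$ for its hidden layer and $F'$ for its residual.

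\begin{lemma}\label{lem:test}
We have $\PP(\mathrm{supp}(r')\ne S)\le h^{-49}$. Let $v=\sum_{j\in S}v_j$, where the $v_j$ are fixed vectors of norm at most $1$, of which $O(|B|)$ are nonzero. Then for $\|w\|\le R$ and $c_j=\ip w{A_j}$,
\begin{multline*}
\E\big[(\ip wy-\eps)_+\ip w{F'+v}\big]\\
=q\sum_j\E\Big[(c_jx-\eps)_+\big(c_ju(x)+\ip w{v_j}+O(\|\Delta_j\|)\big)\Big]+O(qK\beta^{1/4}).
\end{multline*}
\end{lemma}
\begin{proof}Both lemmas are proved in Appendix~\ref{app:repair}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The outputs of $W$ and $W'$ differ by $Z=\sum_{i\in B}(r_iW_i-r_i'\lambda A_i)$. For any $v$,
\[
L(W)-L(W')=\E\ip{F'}Z+\tfrac12\E\|Z\|^2\ge\E\ip{F'+v}Z-\tfrac12\E\|v\|^2 .
\]
For each atom $j$, let $\mathcal L_j$ now list the pairs $(c_{ij},\eps)$ with $i\in B$ and $c_{ij}\ge0.9$. By incoherence (see \eqref{eq:heavy}), each row occurs in $O(1)$ lists. Choose $v_j$ as follows.
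\begin{itemize}
\item If $j\notin B$, take $v_j=0$ when $\mathcal L_j$ is empty, and $v_j=\eps^{3/2}A_j$ otherwise.
\item If $j\in B$ and $\mathcal L_j$ is not clean, take $v_j=e(\mathcal L_j)A_j$.
\item If $j\in B$ and $\mathcal L_j$ is clean with row $i$, take $v_j=e(\mathcal L_j)A_j+\eta(W_i-c_{ij}A_j)$.
\end{itemize}
Apply Lemma~\ref{lem:test} to the $2|B|$ vectors $W_i$ and $\lambda A_i$ with $i\in B$. For $w=\lambda A_i$ only the term $j=i$ survives, since $\lambda\mu b<\eps$. By \eqref{eq:M1}, $\E\|v\|^2\le q\sum_j\|v_j\|^2+C(q|B|)^2$. We obtain
\[
L(W)-L(W')\ge q\sum_jG_j-q|B|K\beta^{1/4},
\]
where
\begin{multline*}
G_j=\sum_{i\in B}\E\Big[(c_{ij}x-\eps)_+\big(c_{ij}u+\ip{W_i}{v_j}-C\delta\mathbf 1_{j\notin B}\big)\Big]\\
-\mathbf 1_{j\in B}\E\big[(x+u)(u+\ip{A_j}{v_j})\big]-\tfrac12\|v_j\|^2 .
\end{multline*}

The terms with $c_{ij}<0.9$ are nonnegative by Lemma~\ref{lem:atom}(ii), since the perturbations $O(\delta+\eta)$ are small compared with $\eps^2$. We bound what remains by Lemma~\ref{lem:atom}(i).

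For $j\notin B$, each remaining term of the sum is $\gtrsim\eps^{3/2}$ and $\|v_j\|^2\le\eps^3|\mathcal L_j|$, so $G_j\ge0$. For $j\in B$ with $\mathcal L_j$ not clean, $G_j\ge\Gamma(\mathcal L_j)\gtrsim\eps^2$. For $j\in B$ with a clean list and row $i$,
\[
G_j\ge\Gamma(\mathcal L_j)+\big(\eta(c_{ij}m_1-\eps)-\tfrac12\eta^2\big)\|W_i-c_{ij}A_j\|^2\gtrsim\eps^3\|W_i-\lambda A_j\|^2\ge\eps^3\delta^2 .
\]
Therefore
\[
0\ge L(W)-L(W')\ge q|B|\big(C^{-1}\eps^3\beta^{1/5}-K\beta^{1/4}\big).
\]
The bracket is positive when $C_0$ is large. Hence $B=\emptyset$ and $W=W'$, which gives both bounds in the theorem.

A minimizer exists by compactness, and it is interior because $\lambda+\delta<2$. If $\mathcal P$ has no point masses, then $\PP(\ip wy=\eps)=0$ for every $w$. In that case $L$ is differentiable by dominated convergence, so its gradient vanishes at $W$.
\end{proof}

\section{Criticality holds up to $p=3\xi/4$ (Proof of Theorem~\ref{thm:grad})}\label{sec:grad}

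\begin{proof}
The gradient of a single sample is always $O(h^3)$. At a cost of $O(h^{-3})$ we may therefore restrict to the event $\|x^*\|_1<\frac32m_1k$. On it, $|\ip{W_j}y-x_j^*|\le(\delta+\mu)\|x^*\|_1\le\frac34\eps$. So $d=r-x^*$ is supported on $S$, with entries in $[-2\eps,-\eps/4]$ there.

Since $k(\delta+\mu)\lesssim\eps$, we have $F=Ad+O(\eps)$ and $|\ip{W_i}F|\lesssim\eps$. The gradient of the sample is
\[
\mathbf 1_{i\in S}\big(r_iF+\ip{W_i}Fy\big)=\mathbf 1_{i\in S}\big(A\alpha+O(\eps)\big),\qquad \alpha=r_id+\ip{W_i}Fx^* .
\]
Here $|\alpha_j|\lesssim\eps\mathbf 1_{j\in S}$. Counting shows that $\PP(i\in S)\le q$ and $\PP(i,j\in S)\le q^2$. So the expectation has norm $\lesssim\eps(q+q^2\sqrt h\|A\|)=q\eps(1+\sqrt k\sigma)$. For $\delta\le\mu$ and $\mu\ge1/h$, this is $O(q(k\mu+k^2\mu^{3/2}))$, which is $o(q)$ when $p<3\xi/4$.

For the lower bound take $|S|=k$ and $A_j=(\sqrt{1-\mu/2}\,A'_j,\sqrt{\mu/2})$, where $A'$ has coherence at most $\mu/2$. A random $A'$ with $\lfloor h/2\rfloor$ rows will do, since $\xi<1/2$. All inner products between distinct atoms then lie in $[0,\mu]$.

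At $W=A^\top$ we have $F=Ad$ and $\ip{A_i}F\le0$. So for $i\in S$, every $j\in S$ has $\alpha_j\le-a\eps/8$. The last coordinate of the expected gradient thus has size at least $C^{-1}q\eps k\sqrt\mu-Ch^{-3}$. This is $\gtrsim qk^2\mu^{3/2}\ge q$ when $p\ge3\xi/4$.
\end{proof}

\section{Conclusion}

The reconstruction loss of a tied ReLU autoencoder with a small fixed bias is, on its own, a correct objective for sparse coding. {\bf Among weights with bounded rows, all of its global minimizers lie next to the scaled dictionary up to about square root sparsity, and all of its near-minimizers compute the sparse code up to the optimal sparsity.}

Several questions remain. Our results concern the expected loss, and they do not show that gradient descent reaches a global minimizer or that the minimizer is unique. The bound $R$ is an arbitrary constant and is inactive at the minimizers of Theorem~\ref{thm:main}, but we do not exclude better weights with unbounded rows. Beyond square root sparsity we recover the atoms from $\mathrm{Cov}(r_j,y)$, and we do not know whether the rows of every minimizer stay close to them. We have not optimized the exponents $24$, $18$ and $1/10$.

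\appendix
\section*{Appendix}

\section{One atom is best served by one unit (Proof of Lemma~\ref{lem:atom})}\label{app:atom}

\subsection{Regular laws}
For $s\le a$, including negative $s$, direct computation gives $H(s)=\chi s^2/(m_1-s)$. For $a\le s<b$ we have $M(s)\ge M(a)$, because $(x-s)_+/(x-a)$ is nondecreasing in $x>a$.

Thus $H(s)\ge\chi\big(m_1a/(m_1-a)-b\big)$ on $[a,b)$, which is positive if $b\le2a$. For a uniform law, $M(s)=(2b+s)/3$ on $[a,b)$ and $\chi<1/3$, so $H(s)\ge H(a)>0$ there.

\subsection{Strong pairs}
The definitions of $\lambda$ and $\gamma$ give
\[
\E u=-\gamma(m_1-\eps/\lambda),\qquad \E[xu]=\frac{\eps}{2\lambda}\E u=-\tfrac12\gamma\eps m_1+O(\eps^3),\qquad (\lambda^2-1)\chi=\gamma+O(\eps^2).
\]
For a strong pair, $cx-\theta>0$. Hence $\Psi_e=\Psi_0+ec(cm_1-\theta)$, where
\[
\Psi_0(c,\theta)=c^2\E[xu]+\gamma\eps(cm_1-\theta-c\theta/\lambda)+\gamma\theta^2\ge-C\eps^2 .
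\]
This proves the last claim of (i). The quadratic $\Psi_0$ has zero gradient at $(\lambda,\eps)$. Its value there is $\Psi_*=\E[(x+u)u]=\frac12\gamma\eps m_1+O(\eps^3)$. Also
\[
\Gamma(\mathcal L)=\sum_{\mathcal L}\Psi_0(c,\theta)-\Psi_*+e\Big(\sum_{\mathcal L}c(cm_1-\theta)-\lambda(\lambda m_1-\eps)\Big)-\tfrac12e^2 .
\]

If $\mathcal L$ is empty, this is $0.05\gamma\eps m_1+O(\eps^3)\gtrsim\eps^2$.

If $\mathcal L$ is neither empty nor clean, then $\sum_{\mathcal L}c^2-1\ge0.21|\mathcal L|$. The bracket is then $\gtrsim|\mathcal L|$, and $\Gamma\gtrsim\eps^{3/2}|\mathcal L|$.

If $\mathcal L$ is clean, put $s=c-\lambda$ and $t=\theta-\eps$. Then
\begin{align*}
\Gamma&=\E[xu]s^2-\frac{\gamma\eps}\lambda st+\gamma t^2+\gamma\eps s\Big(\big((c+\lambda)m_1-\eps\big)s-ct\Big)-\tfrac12\gamma^2\eps^2s^2\\
&\ge1.3\gamma\eps m_1s^2-3\gamma\eps|st|+\gamma t^2\ \ge\ \gamma\eps m_1s^2+\tfrac12\gamma t^2 .
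\end{align*}
This completes (i).

\subsection{All other pairs}
We may assume $\E(cx-\theta)_+>0$. Let $P=\Psi_e(c,\theta)/\E(cx-\theta)_+$. We must show $P\gtrsim\eps^2$.

If $c\le0$, then $\theta<0$ and $|c|\le3\eta/a$, so $P\ge\gamma\eps-C\eps^4$.

If $c>0$, put $s=\theta/c<b$. Since $u$ is affine, $P=c\big(u(M(s))+e\big)+\gamma(\eps-\theta)$. Using $u(M(0))=\E[xu]/m_1$, we get
\[
P\ge\gamma\eps(1-1.05c)+(\lambda^2-1)cH(s)-C\eps^2(\eps+|\theta|).
\]
Suppose $\mathcal P$ is regular or $s\le a$. Then $cH(s)\gtrsim(\theta_+)^2$. If $\theta>\eps^{1/3}/2$, the middle term is $\gtrsim\eps^{5/3}$ and the others are $O(\eps^2)$. Otherwise $c<0.9$, the first term is at least $0.055\gamma\eps$, and the last is $O(\eps^{7/3})$.

In the remaining case $s>a$ and $|\theta-\eps|\le\eps^2$. Then $\eps/(2b)\le c\le2\eps/a$, and
\[
P\ge c(\lambda^2-1)\big(M(a)-M(0)\big)-C\eps^3\gtrsim\eps^2 .\qquad\qed
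\]

\section{A neuron sees one atom at a time (Proof of Lemma~\ref{lem:neuron})}\label{app:neuron}

\subsection{The interference is small}
Put $\tau=\eps^4/\ell$ and $D=4R^2/\tau^2$. By \eqref{H}, $qD\le\eps^5$ and $\sigma^2+qD^2\lesssim\eps^2\rho$. Gershgorin's theorem shows that any $m$ atoms form a matrix of squared norm at most $1+m\mu$. As $R^2\mu\le\tau^2/2$, it follows that
\begin{equation}\label{eq:heavy}
\#\{j:|\ip w{A_j}|>t\}\le2R^2/t^2\qquad\text{for }\|w\|\le R,\ t\ge\tau .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $|J|\le D$. Let $\phi_j$ be functions on $[a,b]$ with $|\phi_j|\lesssim1$ for all $j$, $|\phi_j|\lesssim\tau$ for $j\notin J$, and $\sum_j\sup\phi_j^2\lesssim\|A\|^2$. Put
\[
N=\sum_{j\in S\setminus J}\phi_j(x_j)-q'\sum_j\E\phi_j .
\]
Conditionally on $S\cap J$, and with $t=|S\cap J|$,
\[
\E N^4\lesssim(1+t)^4,\qquad \PP\big(|N|>\eta\max\{1,t\}\big)\le q^{100}.
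\]
If $t=1$, then also $|\E N|+\E N^2\lesssim\sigma^2+qD$.
\end{lemma}
\begin{proof}
We have $|J|\le h/2$, and $S\setminus J$ is a uniform $(k-t)$-subset of $J^c$. The conditional mean of $N$ is
\[
\frac{1-t+q'|J|}{h-|J|}\sum_{j\notin J}\E\phi_j-q'\sum_{j\in J}\E\phi_j=O\big(qD+|1-t|\sigma\big).
\]
Apply Maclaurin's inequality to the numbers $\E e^{s\phi_j(x)}$, $j\notin J$. It shows that the moment generating function of the sum is at most that of the same sum sampled with replacement, as in \cite{Hoeffding}. The latter has the same mean, independent terms of size $O(\tau)$, and variance $O(\sigma^2)$. So $\mathrm{Var}\,N\lesssim\sigma^2$, and Bernstein's argument gives
\[
\PP(|N-\E N|>s)\le2\exp\big(-C^{-1}\min\{s^2/\sigma^2,s/\tau\}\big).
\]
For $s=\eta/2$ the minimum is $\gtrsim\ell/\eps$. All the claims follow.
\end{proof}

Let $N,N'$ be two such variables with the same $J$, and let
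\[
\mathcal B=\{t\ge2\}\cup\{\max(|N|,|N'|)>\eta\}.
\]
Using $\E[t(t-1)]\le(qD)^2$ on $\{t\ge2\}$, and Cauchy--Schwarz on the rest of $\mathcal B$, we get
\begin{equation}\label{eq:bad}
\E\big[(1+t+|N|+|N'|)^2;\mathcal B\big]\lesssim(qD)^2\lesssim\eps^2q\rho .
\end{equation}

\subsection{The estimate for one neuron}
We drop the index $i$ and write $w=W_i$ and $Q=\ip wv$. Put $\phi_j=\ip w{v_j}$ and $J=\{j:\max(|c_j|,|c_{j'}|)>\tau\}$. By \eqref{eq:heavy}, $|J|\le D$ and $|T_i|\lesssim1$. Let $N$ and $N'$ be the variables of Lemma~\ref{lem:noise} for the functions $c_jx$ and $\phi_j$. Then
\[
\ip wy-\eps=\sum_{j\in S\cap J}c_jx_j+N-\theta,\qquad Q=\sum_{j\in S\cap J}\phi_j(x_j)+N'+\gamma(\eps-\theta).
\]
The threshold cancels from
\[
\zeta:=Q-\gamma\ip wy=\sum_{j\in S\cap J}\big(\phi_j(x_j)-\gamma c_jx_j\big)+N'-\gamma N .
\]
Since $r\ip wy=r(r+\eps)$, we have pointwise
\begin{equation}\label{eq:point}
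rQ=\gamma r^2+(\gamma\eps+\zeta)r\ge C^{-1}\eps^2(r+r^2)-\zeta^2/(2\gamma).
\end{equation}
By \eqref{eq:bad}, the last term costs $O(\eps q\rho)$ on $\mathcal B$. On $\{t=0\}\setminus\mathcal B$ we have $|\zeta|\le2\eta$, so the identity in \eqref{eq:point} gives $rQ\gtrsim\eps^2(r+r^2)$. It remains to treat $\{t=1\}\setminus\mathcal B$.

\paragraph{The case $\theta<-2\eta$.}
Here $T_i=\emptyset$. The event $\{t=1\}\setminus\mathcal B$ has probability at most $qD\le\eps^5$, and $|\zeta|\lesssim\eps$ on it. So the last term of \eqref{eq:point} costs $O(\eps^6)$ there. On $\{t=0\}\setminus\mathcal B$, which has probability at least $1/2$, we have $r\ge\eta$. Thus $\eps^2\Sigma_i\ge\eps^5/2$, which absorbs this cost.

\paragraph{The case $\theta\ge-2\eta$.}
Consider the event $\{S\cap J=\{j\}\}\setminus\mathcal B$, which does not depend on $x_j$.

If $j\notin T_i$, condition on everything except $x_j$, and put $\theta'=\theta-N\ge-3\eta$. Then
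\[
r=(c_jx_j-\theta')_+\lesssim1,\qquad Q=c_j(u(x_j)+e_j)+\gamma(\eps-\theta')+O(\eta).
\]
Either $c_j<0.9$ or $\theta'>\eps^{1/3}/2$. If $\mathcal P$ is not regular, then $\|\bar y\|\le\eps^3$, so $|\theta'-\eps|\le\eps^2$. Lemma~\ref{lem:atom}(ii) applies, and its margin absorbs the $O(\eta)$. The conditional mean of $rQ$ is therefore $\gtrsim\eps^2$ times that of $r+r^2$.

If $j\in T_i$, then on this event
\[
rQ=(c_jx_j-\theta+N)\big(\phi_j(x_j)+\gamma(\eps-\theta)+N'\big).
\]
By \eqref{eq:bad}, integrating this product over all of $\{S\cap J=\{j\}\}$ changes the result by $O(\eps^2q\rho)$. That event has probability $q(1+O(qD))$. Given it, $x_j$ is independent of $(N,N')$, and Lemma~\ref{lem:noise} shows that the product has mean $\Psi_{ij}+O(\sigma^2+qD)$. The contribution of $j$ is thus $q\Psi_{ij}+O(\eps^2q\rho)$.

Adding the contributions proves the first claim of the lemma. For \eqref{eq:onS}, note that
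\[
|r-r_j^\circ|\le|(c_j-\lambda)x_j-(\theta-\eps)+N|\qquad\text{on }\{S\cap J=\{j\}\},
\]
and apply Lemma~\ref{lem:noise}. On $\{t\ge2\}$ use $r\lesssim1+t+|N|$ and \eqref{eq:bad}. \qed

\section{The loss at the dictionary and the recovery of atoms (Proof of Theorem~\ref{thm:code}(a),(c))}

\subsection{The loss of $W^\circ$}
Since $\sum_j\ip{A_j}{\E y}^2\le m_1^2h\sigma^4$, at most $m_1^2\eps^{-6}\sigma^4h\le\sigma^2h$ rows are set to zero. Let $\mathcal I$ index the other rows. Put $G=A^\top A-I$ and $g=Gx^*$, and note that $\|G\|\le\|A\|^2$ and $\|G\|_F^2\le h\|A\|^2$.

For $j\in\mathcal I$ write $r_j=\mathbf 1_{j\in S}(\lambda x_j-\eps+\lambda g_j)+f_j$, and put $f_j=0$ for $j\notin\mathcal I$. Then $|f_j|\le\lambda|g_j|\mathbf 1\{\lambda|g_j|>\eps\}$. For $j\in\mathcal I$, Lemma~\ref{lem:noise} with $J=\{j\}$ applies to $N=g_j-\ip{A_j}{\bar y}$ and gives $\E f_j^2\lesssim q^{50}$. Now
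\[
F=U'+\lambda^2Y+\lambda Af,\qquad U'=\sum_{j\in S}u_j(x_j)A_j,\qquad Y=\sum_{j\in S\cap\mathcal I}g_jA_j ,
\]
where $u_j=u$ for $j\in\mathcal I$ and $u_j(x)=-x$ otherwise. We have $\E\|Af\|^2\lesssim k\sigma^2q^{48}$, and $\E\|U'\|^2\le2kL_0+Ck\sigma^2$ by \eqref{eq:M2}. It suffices to show that $\E\|Y\|^2$ and $\E\ip{U'}Y$ are $O(k\sigma^2)$.

Let $z_{jl}=z_{lj}$ be vectors with $z_{jj}=0$. Put $P_2=\sum_{j,l}\|z_{jl}\|^2$, $P_3=\sum_j\|\sum_lz_{jl}\|^2$ and $P_4=\|\sum_{j,l}z_{jl}\|^2$. Let $q_m\le q^m$ be the probability that $m$ given indices lie in $S$. Sorting pairs by their overlap gives
\begin{align*}
\E\Big\|\sum_{j,l\in S}z_{jl}\Big\|^2&=2q_2P_2+4q_3(P_3-P_2)+q_4(P_4-4P_3+2P_2)\\
&\le4q^2P_2+4q^3P_3+q^4P_4 .
\end{align*}
Condition on the amplitudes and apply this to the symmetrization of $\mathbf 1_{j\in\mathcal I}G_{jl}x_lA_j$. Then $P_m\lesssim h\|A\|^{2m-2}$ for $m=2,3,4$. For $P_3$ we used
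\[
\Big\|\sum_{j\in\mathcal I}G_{jl}A_j\Big\|=\big\|A_{\mathcal I}A_{\mathcal I}^\top A_l-\mathbf 1_{l\in\mathcal I}A_l\big\|\le2\|A\|^2 .
\]
Hence $\E\|Y\|^2\lesssim k\sigma^2$.

The same bound with coordinate vectors in place of the $A_j$ gives $\E\|g_S\|^2\lesssim k\sigma^2$. It also gives $\E\|g'_S\|^2\lesssim k\sigma^2$, where $g'_j=\sum_{l\in S}G_{jl}u_l(x_l)$. Finally,
\[
\E\ip{U'}Y=\E\sum_{j\in S\cap\mathcal I}g_j\big(u(x_j)+g'_j\big)=q_2m_1(\E u)\,\mathbf 1_{\mathcal I}^\top G\mathbf 1+O(k\sigma^2)=O(k\sigma^2).\qquad\qed
\]

\subsection{The atoms}
Let $w$ be a unit vector. Use Lemma~\ref{lem:noise} with $\phi_j(x)=\ip w{A_j}x$ and $J=\{j:|\ip w{A_j}|>\tau\}$. Since $\|\E y-\bar y\|\lesssim\sigma$, the variable $\ip w{y-\E y}$ is $O(1)$ off $\mathcal B$. By \eqref{eq:bad}, its second moment on $\mathcal B$ is $O((qD)^2)$. So for any real random variable $d$,
\[
\|\mathrm{Cov}(d,y)\|\lesssim\E|d|+qD(\E d^2)^{1/2}.
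\]
Sum this over $d=r_j-r_j^\circ$, treating $j\in S$ and $j\notin S$ separately in the first term. As $qD^2\le1$, the sum is $O(\sqrt{k\mathcal E}+\mathcal E)$. Direct computation gives $\mathrm{Cov}(r_j^\circ,y)=q\,\E[x(\lambda x-\eps)]A_j+O(q\sigma)$. Dividing by $qh=k$ proves (c). \qed

\section{The repaired network (Proofs of Lemmas~\ref{lem:repair} and~\ref{lem:test})}\label{app:repair}

\subsection{Few rows need repair}
Order the rows as in Theorem~\ref{thm:code}(b). By part (a) and minimality, $\mathcal E\le K\beta$. Put $\tilde\Delta_j=W_j-\lambda A_j$ and $V=q\sum_j\|\tilde\Delta_j\|^2$, and consider
\[
Y=\sum_{j\in S}r_j^\circ\tilde\Delta_j=(\hat y-\lambda Ar^\circ)-W^\top(r-r^\circ).
\]
We have $\E\|A_S\|^2\le1+\E\|A_S^\top A_S-I\|_F\le1+\sqrt\beta$, so $\E\|W_S\|^2\lesssim1+V$. Also
\[
\|W^\top(r-r^\circ)\|\le\|W_S\|\,\|r-r^\circ\|+R\|r_{S^c}\|_1 .
\]
By Cauchy--Schwarz, $\E\|Y\|\le K\sqrt\beta\,(1+\sqrt V)$.

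For a lower bound, condition on $S$ and subtract an independent copy of the amplitudes. As $\mathcal P$ is not a point mass, Jensen's inequality and Khintchine's inequality in Hilbert space give $\E\|Y\|\gtrsim\E\|\tilde\Delta_S\|_F$. The second moment of $\|\tilde\Delta_S\|_F$ is $V$, and its fourth moment is at most $V^2+CV$. H\"older's inequality then gives $\E\|\tilde\Delta_S\|_F\ge V/\sqrt{V+C}$.

The two bounds yield $V\le K\sqrt\beta\,(1+V)$, hence $V\le K\sqrt\beta$. It follows that
\[
q\Big\|\sum_j\tilde\Delta_j\Big\|\lesssim\|\E Y\|\le K\sqrt\beta .
\]

Let $B_0=\{j:\|\tilde\Delta_j\|>\delta\}$, so that $q|B_0|\le V/\delta^2\le K\beta^{3/10}$. Permute the rows indexed by $B_0$ so as to minimize the size of $B=\{j:\|W_j-\lambda A_j\|>\delta\}\subset B_0$. If $i,j\in B$ had $\|W_i-\lambda A_j\|\le\delta$, swapping these two rows would shrink $B$. So no such pair exists.

Finally, $\|\Delta_j\|\le\|\tilde\Delta_j\|$ for every $j$, and $\sum_j(W_j-\lambda A_j)$ does not depend on the order of the rows. Removing the $|B|$ terms indexed by $B$ changes this sum by $O(|B|)$. The bounds of Lemma~\ref{lem:repair} follow. \qed

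\subsection{Testing a neuron against the repaired residual}
For $m\ne l$ we have $|\ip{W'_l}{A_m}|\le\lambda\mu+\delta\le\tau$. Also $\ip{W'_l}{A_l}\ge1/2$ and $\|\bar y\|\le\eta$. Lemma~\ref{lem:noise} with $J=\{l\}$ shows that unit $l$ is active exactly when $l\in S$, except with probability $q^{100}\le h^{-50}$. A union bound proves the first claim.

Now let $J=\{j:|c_j|>\tau\}$, $t=|S\cap J|$, $r=(\ip wy-\eps)_+$ and $Q=\ip w{F'+v}$. Let $N$ be the variable of Lemma~\ref{lem:noise} for the functions $c_jx$. We discard the event that $\mathrm{supp}(r')\ne S$ or $|N|>\eta\max\{1,t\}$. It has probability at most $2h^{-49}$, and the products we integrate are $O(h^4)$. Since $q\beta^{1/4}\ge h^{-2}$, its effect is negligible.

Outside this event $r\lesssim t$, and in particular $r=0$ when $t=0$. So, up to that negligible error,
\[
\E[rQ]=q\sum_{j\in J}\E\big[(r/t)\,Q\mid j\in S\big].
\]
Fix $j\in J$. For the rest of the proof, expectations are conditional on $j\in S$. By \eqref{eq:M1}, $\E\ip{w'}{y-x_jA_j}^2\lesssim\beta$ whenever $\|w'\|\le R$. Also $\PP(t\ge2)\le qD\le K\beta$. Hence $r/t$ differs from $(c_jx_j-\eps)_+$ by at most $K\sqrt\beta$ in $L^1$.

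Put $d_l=\ip{W'_l}y-\lambda x_l$. When $\mathrm{supp}(r')=S$,
\[
F'+v=\sum_{l\in S}\big(u(x_l)A_l+v_l+r_l^\circ\Delta_l+d_lW'_l\big).
\]
The term $l=j$ contributes $c_ju(x_j)+\ip w{v_j}+O(\|\Delta_j\|)$ to $Q$, together with a remainder $O(|\ip{W'_j}{y-x_jA_j}|)$ of mean $O(\sqrt\beta)$. We claim that the terms $l\ne j$ contribute at most $K\beta^{1/4}$ in $L^1$. There are four sums.

The sum of the $c_lu(x_l)$ is $O(\sqrt\beta)$ by \eqref{eq:M1}. The sum of the $v_l$ is $O(q|B|)$. The sum of the $r_l^\circ\Delta_l$ is at most $K\beta^{1/4}$, by \eqref{eq:M1} and Lemma~\ref{lem:repair}.

The last sum has norm at most $\|W'_{S\setminus j}\|\,\|d_{S\setminus j}\|$, and $\E\|W'_{S\setminus j}\|^2\lesssim1$ as in the previous subsection. For the other factor, \eqref{eq:M1} with $T=\{j,l\}$ gives
\[
\E\|d_{S\setminus j}\|^2\lesssim q\sum_l\Big(\|\Delta_l\|^2+\ip{W'_l}{A_j}^2+\sigma^2+\ip{W'_l}{\E y}^2\Big)\lesssim q\sum_l\|\Delta_l\|^2+\beta\le K\sqrt\beta .
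\]
Here $\E y$ is the unconditional mean, and we used $\|\E y\|\le1$ and $q\|W'\|^2\lesssim\sigma^2+q\sum_l\|\Delta_l\|^2$. Cauchy--Schwarz proves the claim.

Both $r/t$ and the main term of $Q$ are bounded. Therefore
\[
\E[(r/t)Q]=\E\Big[(c_jx-\eps)_+\big(c_ju(x)+\ip w{v_j}+O(\|\Delta_j\|)\big)\Big]+O(K\beta^{1/4}).
\]
Sum over the at most $D\le K$ indices in $J$. For $j\notin J$ we have $(c_jx-\eps)_+=0$, so the sum may be extended to all $j$. \qed

\section{The sparsity range is optimal (Proof of Proposition~\ref{prop:converse})}

We use the Gaussian channel argument of \cite{PW}. Let $g\sim\mathcal N(0,s^2I_n)$ be independent of $x^*$, with $s^2=1/(C\ell)$, and put $\hat S=\{i:\ip{W_i}{y+g}>a/2\}$.

An index $i$ is classified correctly unless $|r_i-r_i^\circ|>a/8$ or $|\ip{W_i}g|>a/8$. For small $c_1$ and large $C$, Markov's inequality and the Gaussian tail bound give $\E|S\triangle\hat S|\le k/10$. By subadditivity and concavity, the entropy of $S\triangle\hat S$ is at most $\frac k{10}(\ell+\log(10e))\le k\ell/2$. The entropy of $S$ is at least $k\ell$, so $I(S;y+g)\ge k\ell/2$.

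On the other hand $\mathrm{Cov}(x^*)\preceq qm_2I$, so $\mathrm{tr}\,\mathrm{Cov}(y)\le km_2$. The capacity of the Gaussian channel gives
\[
\frac{k\ell}2\le I(S;y+g)\le\frac n2\log\Big(1+\frac{Ck\ell}n\Big),
\]
and this forces $k\ell\lesssim n$. \qed

\end{document}
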